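\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathcal E}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\LL}{\mathcal L}
\newcommand{\DD}{\mathcal D}
\newcommand{\FF}{\mathcal F}
\newcommand{\Tr}{\mathcal T}
\newcommand{\ball}{\overline{\Omega_Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{An elementary proof of the robust error estimates\\
for energy-constrained implicit step-and-truncate schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for low-rank integrators often deteriorate as the spatial mesh is refined.
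Hu and Yu showed that backward-Euler step-and-truncate (SAT) avoids this loss if the
vector field is continuous and satisfies mesh-uniform energy-growth and one-sided
Lipschitz conditions on an energy ball. Given an initial energy margin and suitable
bounds on the steps, residuals, and final time, each implicit stage exists, is unique in
the ball, and obeys a mesh-independent error bound. We prove this result with the same
hypotheses and constants, using no degree theory and no fixed-point theorem. Two
inequalities and a telescoping sum suffice. We also shorten the proofs of both of their
applications. For centered differences applied to $u_t=\kappa\Delta u+f(u)$ on the unit
square, first order in time follows on the localization interval for $f\in C^1$,
$f(0)=0$, and $u_0\in H^2\cap H^1_0$, without Fourier analysis or semigroup estimates.
For a Fourier--Hermite discretization of the Vlasov--Poisson system on $\T\times\R$,
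one defect estimate covers time and space. It requires a bounded fourth-order energy
for the exact solution, and only a weighted $L^2$ bound for the stages.
\end{abstract}

\section{Introduction}
A time-dependent partial differential equation on a tensor-product grid becomes a large,
usually stiff, matrix differential equation. Low-rank integrators store and update only
thin factors of the solution. Dynamical low-rank methods evolve these factors on a
fixed-rank manifold \cite{KL}. Step-and-truncate (SAT) methods take an ordinary time step
and compress the outcome \cite{RDV}. Explicit SAT schemes with rank control are analyzed
in \cite{DSZ}, and implicit rank-adaptive schemes in \cite{RV,AC}. The error estimates
in these last three papers involve a Lipschitz constant of the discrete vector field,
which may be unbounded under refinement. The review \cite[Section~8]{Review} asks for
bounds free of such mesh dependence.

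Hu and Yu \cite{HY} obtained such bounds for implicit SAT. They work in a ball of an
energy that SVD truncation cannot increase, and they impose three mesh-uniform principles:
\begin{enumerate}
\item the initial energy lies strictly below the level defining the ball;
\item the vector field increases the energy at a bounded rate in the ball;
\item the vector field is one-sided Lipschitz in the ball.
\end{enumerate}
Their main result \cite[Theorems~5.1 and~5.2]{HY} gives, under step-size and residual
conditions, a unique stage in the ball and a mesh-robust error bound. They derive
first-order estimates from it for reaction--diffusion equations \cite[Theorem~6.2]{HY}
and for the Vlasov--Poisson system \cite[Theorem~7.5]{HY}. We know of no other proof of
these four theorems. We prove all of them here, without using any result of \cite{HY}.

For the abstract result, the only nonelementary step in \cite{HY} is existence, which
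rests on a homotopy and the Brouwer degree. The boundary estimate used there is in fact
valid throughout the ball. In this form it bounds the energy of every root, and it keeps
a damped iteration inside the ball. The third principle then confines the tail of the
iteration to a small set, and telescoping shows that the residual is small on that set.
Compactness yields a root.

The ingredients of this argument are classical. Damped iteration for strongly monotone
Lipschitz maps is due to Zarantonello \cite{Zar}, and Bruck \cite{Bruck} used it to
approximate solutions without a Lipschitz condition. Our argument is an explicit Euler
version of the method that finds a zero of $G$ by solving $Z'=-G(Z)$; see Deimling
\cite{Deim} and, for a related proof for differentiable maps, Ramm \cite{Ramm}. The
discrete version needs neither an existence theorem for differential equations nor the
Minty--Browder theorems \cite{Minty,Browder}. Implicit stages under a global one-sided
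Lipschitz condition are treated in \cite{Dekker,HS}. What matters in the present local
problem is that a single iteration can be controlled in two different inner products.

The largest saving is in the parabolic application. The proof in \cite{HY} uses Fourier
aliasing, a discrete Gagliardo--Nirenberg inequality, and an appendix that bounds
$\int\|X''\|\,dt$ by fractional powers and semigroup smoothing. We let the diffusion term
absorb both the nonlinearity and the time defect, and none of these tools is then needed.
The hypotheses relax from $f\in C^2$ and $H^{2+\sigma}$ data to $f\in C^1$ and $H^2$ data.
The idea that dissipation gives first order for backward Euler, for data merely in the
domain of the operator, is known from Rulla \cite{Rulla} and Nochetto, Savar\'e, and Verdi
\cite{NSV}. For Vlasov--Poisson the change is smaller. We keep the weight and the basic
estimates of \cite{HY}, place them in one scale of norms, and bound the temporal and
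spatial defects together.

Section~\ref{sec:sat} fixes the scheme and the energies. Section~\ref{sec:main} proves the
main result. Sections~\ref{sec:par} and~\ref{sec:vp} treat the two applications, and
Section~\ref{sec:end} concludes.

\section{Step-and-truncate approximation and one-sided energies}\label{sec:sat}
Let $X'=F(t,X)$ be a differential equation for real or complex matrices. We write
$\ip{\cdot}{\cdot}$ for the real part of the Frobenius product, possibly scaled by a
positive factor, and $\|\cdot\|$ for its norm. The mesh index $h$ is suppressed. On a
finite grid $0=t_0<t_1<\cdots\le T$, put $\tau_n=t_{n+1}-t_n$ and $\tau=\max_n\tau_n$.
The scheme is
\begin{equation}\label{eq:sat}
\begin{aligned}
 &\widehat Y^{n+1}-Y^n-\tau_nF(t_{n+1},\widehat Y^{n+1})=r_{n+1},
   &&\|r_{n+1}\|\le\eps_n,\\
 &Y^{n+1}=\Tr\widehat Y^{n+1},
   &&\|Y^{n+1}-\widehat Y^{n+1}\|\le\theta_n.
\end{aligned}
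\end{equation}
Here $\widehat Y^{n+1}$ is the stage, and $\Tr$ discards some terms of a singular value
decomposition.

A one-sided energy is a quadratic form
\[
 \E(Z)=\|Z\|_\E^2=\|Z\|^2+\sum_j\|C_jZ\|^2+\sum_k\|ZD_k\|^2
\]
with fixed matrices $C_j,D_k$. Its real inner product is $\ip{\cdot}{\cdot}_\E$. We set
$\Omega_Q=\{Z:\E(Z)<Q^2\}$. The closure $\ball$ is compact. The next observation is
\cite[Lemma~4.1]{HY}.

\begin{lemma}[Truncation does not increase the energy]\label{lem:svd}
For every $Z$, $\E(\Tr Z)\le\E(Z)$.
\end{lemma}
\begin{proof}
We have $\Tr Z=PZ=ZP'$, where $P$ and $P'$ project orthogonally onto the retained left and
right singular vectors. Thus $\|C\,\Tr Z\|=\|CZP'\|\le\|CZ\|$ and
$\|(\Tr Z)D\|=\|PZD\|\le\|ZD\|$ for all $C,D$.
\end{proof}

We use one form of the discrete Gronwall inequality. If $0\le\lambda\tau_n\le\zeta<1$,
then $(1-\lambda\tau_n)^{-1}\le e^{\lambda\tau_n/(1-\zeta)}$. Hence, for $x_n,y_n\ge0$,
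\begin{equation}\label{eq:gronwall}
 (1-\lambda\tau_n)x_{n+1}\le x_n+y_n\ \text{ for all }n
 \quad\Longrightarrow\quad
 \max_nx_n\le e^{\lambda T/(1-\zeta)}\Bigl(x_0+\sum_ny_n\Bigr).
\end{equation}

\section{Existence, uniqueness, and error bounds without degree theory}\label{sec:main}
\subsection{The three principles}
Following \cite{HY}, we consider these conditions, with $Q>0$ and $q_0,c_Q,\mu_Q\ge0$
independent of the mesh.
\begin{enumerate}
\item \textbf{Initial energy.} $\E(Y^0)\le q_0<Q^2$.
\item \textbf{Energy growth.} For all $t$ and all $Z\in\ball$,
\begin{equation}\label{eq:growth}
 2\ip{Z}{F(t,Z)}_\E\le c_Q(1+\E(Z)).
\end{equation}
\item \textbf{One-sided stability.} For all $t$ and all $U,V\in\ball$,
\begin{equation}\label{eq:onesided}
 \ip{U-V}{F(t,U)-F(t,V)}\le\mu_Q\|U-V\|^2.
\end{equation}
\end{enumerate}

\subsection{Existence and uniqueness by damped iteration}
\begin{theorem}[The implicit stage; {\cite[Theorem~5.1]{HY}}]\label{thm:stage}
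Let $F$ be continuous and satisfy \eqref{eq:growth} and \eqref{eq:onesided} on $\ball$.
Let $\E(Y^n)\le q_n<Q^2$, $\|r\|_\E\le\eps_{E,n}$, and $\eta>0$. Assume that
$(c_Q+\eta)\tau_n<1$, $\mu_Q\tau_n<1$, and
\begin{equation}\label{eq:budget}
 q_{n+1}:=\frac{q_n+c_Q\tau_n+\eps_{E,n}^2/(\eta\tau_n)}{1-(c_Q+\eta)\tau_n}<Q^2.
\end{equation}
Then exactly one $Z\in\ball$ solves $Z-Y^n-\tau_nF(t_{n+1},Z)=r$. It satisfies
$\E(\Tr Z)\le\E(Z)\le q_{n+1}$, and in particular lies in $\Omega_Q$.
\end{theorem}
\begin{proof}
Put $G(Z)=Z-Y^n-\tau_nF(t_{n+1},Z)-r$, and let $\gamma=1-(c_Q+\eta)\tau_n$ and
$\nu=1-\mu_Q\tau_n$. Both numbers lie in $(0,1]$. Young's inequality gives
$2\ip{Z}{Y^n}_\E\le\E(Z)+q_n$ and
$2\ip{Z}{r}_\E\le\eta\tau_n\E(Z)+\eps_{E,n}^2/(\eta\tau_n)$. So \eqref{eq:growth} and
\eqref{eq:onesided} imply, for $Z,U,V\in\ball$,
\begin{align}
 2\ip{Z}{G(Z)}_\E&\ge\gamma\,(\E(Z)-q_{n+1}),\label{eq:A}\\
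 \ip{U-V}{G(U)-G(V)}&\ge\nu\,\|U-V\|^2.\label{eq:B}
\end{align}
By \eqref{eq:B}, $G$ has at most one zero in the ball. By \eqref{eq:A} and
Lemma~\ref{lem:svd}, such a zero obeys the stated energy bounds.

To find it, let $M=\max_{\ball}\|G\|_\E$. Take $0<s<1/2$ with
$sM^2\le\gamma(Q^2-q_{n+1})$, and iterate
\[
 Z_0=Y^n,\qquad Z_{k+1}=Z_k-sG(Z_k).
\]
The iterates stay in the ball, because \eqref{eq:A} gives inductively
\[
 \E(Z_{k+1})\le(1-s\gamma)\E(Z_k)+s\gamma q_{n+1}+s^2M^2\le Q^2.
\]
For $k,p\ge0$, inequality \eqref{eq:B} gives
\[
 \|Z_{k+1+p}-Z_{k+1}\|^2\le(1-2s\nu)\|Z_{k+p}-Z_k\|^2+4s^2M^2,
\]
and therefore $\|Z_{k+p}-Z_k\|^2\le4Q^2(1-2s\nu)^k+2sM^2/\nu$. Fix $k$ so large that the
first term is at most $s$. All later iterates then lie within $C\sqrt s$ of $Z_k$, where
$C^2=1+2M^2/\nu$. Let $\omega$ be the modulus of continuity of $G$ on $\ball$. The average
\[
 \frac1p\sum_{j=0}^{p-1}G(Z_{k+j})=\frac{Z_k-Z_{k+p}}{ps}
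\]
is within $\omega(C\sqrt s)$ of $G(Z_k)$, and it tends to zero as $p\to\infty$. Hence
$\min_{\ball}\|G\|\le\omega(C\sqrt s)$. Letting $s\to0$ shows that this minimum is zero.
\end{proof}

The quantities $M$ and $\omega$ may depend on the mesh, but neither enters the conclusion.
Unlike the degree argument, this proof uses \eqref{eq:onesided} and $\mu_Q\tau_n<1$ for
existence as well as uniqueness. Both are hypotheses of \cite[Theorem~5.1]{HY}.

The common time interval of \cite{HY} follows as it does there. Assume the three
principles and $\|r_{n+1}\|_\E\le\eps_{E,n}\le C_E\tau_n$. With $a_Q=c_Q+\eta$ and
$b_Q=c_Q+C_E^2/\eta$, require
\begin{equation}\label{eq:interval}
 \tau\max\{a_Q,\mu_Q\}\le\zeta<1,\qquad
 e^{a_QT/(1-\zeta)}\Bigl(q_0+\frac{b_Q}{a_Q}\Bigr)-\frac{b_Q}{a_Q}<Q^2.
\end{equation}
By \eqref{eq:budget}, the numbers $x_n=q_n+b_Q/a_Q$ satisfy $(1-a_Q\tau_n)x_{n+1}\le x_n$.
Thus \eqref{eq:gronwall} gives $q_n<Q^2$ for all $n$, and Theorem~\ref{thm:stage} applies
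at every step. An exact solution with $\E(X(0))\le q_0$ also stays in $\Omega_Q$ on $[0,T]$,
since $\frac{d}{dt}\E(X)\le a_Q\E(X)+b_Q$ as long as it is in the ball.

\subsection{Robust error analysis}
For comparison states $X^n$, define
\[
 e_n=\|Y^n-X^n\|,\qquad d_{n+1}=X^{n+1}-X^n-\tau_nF(t_{n+1},X^{n+1}).
\]
Subtract the second definition from \eqref{eq:sat} and pair with
$W=\widehat Y^{n+1}-X^{n+1}$. This gives
\begin{equation}\label{eq:pair}
 \|W\|^2\le(e_n+\eps_n)\|W\|
 +\tau_n\ip{W}{F(t_{n+1},\widehat Y^{n+1})-F(t_{n+1},X^{n+1})}+|\ip{W}{d_{n+1}}|.
\end{equation}
The rest is the standard one-sided stability argument, which \cite{HY} also uses.

\begin{theorem}[Error propagation; {\cite[Theorem~5.2]{HY}}]\label{thm:error}
Let $\mu_Q\tau\le\zeta<1$. Assume that \eqref{eq:onesided} holds at $t_{n+1}$ for each pair
$(\widehat Y^{n+1},X^{n+1})$, as it does under the third principle when both lie in
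$\ball$. Then
\[
 \max_ne_n\le e^{\mu_QT/(1-\zeta)}
 \Bigl[e_0+\sum_n\bigl(\|d_{n+1}\|+\eps_n+\theta_n\bigr)\Bigr].
\]
\end{theorem}
\begin{proof}
By \eqref{eq:pair}, $(1-\mu_Q\tau_n)\|W\|\le e_n+\eps_n+\|d_{n+1}\|$. Now use
$e_{n+1}\le\|W\|+\theta_n$ and \eqref{eq:gronwall}.
\end{proof}

\section{Semilinear parabolic equations}\label{sec:par}
Consider $u_t=\kappa\Delta u+f(u)$ on $(0,1)^2$ with $\kappa>0$, zero Dirichlet data, and
\begin{equation}\label{eq:data}
 f\in C^1(\R),\qquad f(0)=0,\qquad u(0)=u_0\in H^2\cap H_0^1.
\end{equation}
In \cite[Theorem~6.2]{HY}, $f\in C^2$, $f(0)=0$, and the odd periodic extension of $u_0$
lies in $H^{2+\sigma}$ for some $0<\sigma<1/2$. These assumptions imply \eqref{eq:data}.

Let $h=1/(m+1)$ and $\|Z\|=h\|Z\|_F$. Define the $(m+1)\times m$ matrix $D$ by
$(Dz)_i=\sqrt\kappa\,(z_{i+1}-z_i)/h$ for $0\le i\le m$, where $z_0=z_{m+1}=0$. Then
$B=D^\top D$ is the centered difference matrix of $-\kappa\partial_x^2$. With $f$ acting
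entrywise, the semidiscrete problem is
\[
 X'=F(X)=-LX+f(X),\qquad LZ=BZ+ZB,\qquad X(0)_{ij}=u_0(ih,jh).
\]
We use the energy of \cite{HY} together with the dissipation norm:
\[
 \E(Z)=\|Z\|^2+\|BZ\|^2+\|ZB\|^2,\qquad |Z|_1^2=\ip{Z}{LZ}.
\]

\subsection{Checking the three principles}
We first bound the entries of $Z$. Summing mixed differences gives
$\kappa Z_{ij}=h^2\sum_{k<i,\,l<j}(DZD^\top)_{kl}$. There are at most $h^{-2}$ terms, so
\[
 \kappa^2Z_{ij}^2\le\|DZD^\top\|^2=\ip{BZ}{ZB}\le\E(Z).
\]
Let $M_Q$ be any mesh-independent bound for the entries of matrices in $\ball$, for
example $Q/\kappa$. Put
\[
 \ell=\max_{|y|\le M_Q}|f'(y)|,\qquad \mu_Q=\max\Bigl\{0,\max_{|y|\le M_Q}f'(y)\Bigr\}.
\]

\begin{enumerate}
\item \textbf{Initial energy.}
For smooth $u$, let $\varphi(y)=u(ih+h,y)-2u(ih,y)+u(ih-h,y)$. With integrals over
$J_i=(ih-h,ih+h)$, we have $|\varphi|\le h\int|u_{xx}|\,dx$ and
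$|\varphi'|\le\int|u_{xy}|\,dx$. Therefore
\[
 |\varphi(jh)|\le\int_{jh}^{jh+h}\bigl(h^{-1}|\varphi|+|\varphi'|\bigr)\,dy
 \le\int_{J_i\times(jh,jh+h)}\bigl(|u_{xx}|+|u_{xy}|\bigr).
\]
This bound extends to $u_0$ by density and the embedding $H^2\subset C([0,1]^2)$. The
rectangles have area $2h^2$ and cover each point at most twice. So Cauchy--Schwarz gives
$\|BX(0)\|\le C\kappa\|u_0\|_{H^2}$. The same holds for $X(0)B$, and
$\|X(0)\|\le\max|u_0|$. Thus $\sup_h\E(X(0))\le C_\kappa\|u_0\|_{H^2}^2$. Let $q_*$ be any
upper bound for this supremum. By Lemma~\ref{lem:svd}, it also bounds the energy of every
truncation of $X(0)$.

\item \textbf{Energy growth.}
Let $Z\in\ball$ and $U=BZ$, so that $BF(Z)=-BU-UB+Bf(Z)$. We have $\ip{U}{UB}\ge0$. Since
$f(0)=0$, we also have $\|Df(Z)\|\le\ell\|DZ\|$. Hence
\[
 \ip{BZ}{BF(Z)}\le-\|DU\|^2+\ell\|DU\|\,\|DZ\|
 \le\frac{\ell^2}4\ip{Z}{BZ}\le\frac{\ell^2}8\E(Z).
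\]
The term $\ip{ZB}{F(Z)B}$ has the same bound, and $\ip{Z}{F(Z)}\le\mu_Q\|Z\|^2$. So
\eqref{eq:growth} holds with $c_Q=2\mu_Q+\ell^2/2$.

\item \textbf{One-sided stability.}
For $U,V\in\ball$, the mean value theorem gives
\begin{equation}\label{eq:diss}
 \ip{U-V}{F(U)-F(V)}\le-|U-V|_1^2+\mu_Q\|U-V\|^2.
\end{equation}
\end{enumerate}

\subsection{First-order error from dissipation}
We keep the negative term in \eqref{eq:diss} and use it to absorb the stiff part of the
defect.

\begin{theorem}[Reaction--diffusion error]\label{thm:par}
Assume \eqref{eq:data} and $\mu_Q\tau\le\zeta<1$. Suppose that all stages, and $X(t)$ for
$0\le t\le T$, lie in $\ball$. Then, with $R=(\sqrt2+\ell)Qe^{\mu_QT}$,
\[
 \max_n\|Y^n-X(t_n)\|\le e^{\mu_QT/(1-\zeta)}
 \Bigl[\|Y^0-X(0)\|+\bigl(\tfrac12+\ell T\bigr)R\,\tau+\sum_n(\eps_n+\theta_n)\Bigr].
\]
In particular, let $Y^0$ be $X(0)$ or a truncation of it, let $Q^2>q_*$, and let
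$\|r_{n+1}\|_\E\le C_E\tau_n$. Assume \eqref{eq:interval} with $q_0=q_*$ and with any $c_Q$
for which \eqref{eq:growth} holds. Then the stages exist uniquely in $\ball$ for the
prescribed residuals, and they satisfy this bound.
\end{theorem}
\begin{proof}
The second assertion follows from the first and the discussion of \eqref{eq:interval}.

For the first, differentiate the equation and pair with $X'$ to get
$\frac{d}{dt}\|X'\|^2+2|X'|_1^2\le2\mu_Q\|X'\|^2$. Since $\|X'(0)\|\le(\sqrt2+\ell)Q$,
Gronwall's inequality yields
\begin{equation}\label{eq:reg}
 \|X'(t)\|^2+2\int_0^t|X'|_1^2\le R^2,\qquad 0\le t\le T.
\end{equation}
Take $X^n=X(t_n)$ and $I_n=[t_n,t_{n+1}]$, and set
$\beta_n=\frac12\tau_n^2\int_{I_n}|X'|_1^2$. For $t\in I_n$ we have
$\|X(t)-X^{n+1}\|\le R\tau_n$ and $|X(t)-X^{n+1}|_1^2\le2\beta_n/\tau_n$. Because
$d_{n+1}=\int_{I_n}[F(X(t))-F(X^{n+1})]\,dt$,
\begin{align*}
 |\ip{W}{d_{n+1}}|
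 &\le\int_{I_n}\bigl(|W|_1\,|X(t)-X^{n+1}|_1+\ell\|W\|\,\|X(t)-X^{n+1}\|\bigr)\,dt\\
 &\le\tau_n|W|_1^2+\tfrac12\beta_n+\ell R\tau_n^2\|W\|.
\end{align*}
Insert this and \eqref{eq:diss} into \eqref{eq:pair}. The terms $\tau_n|W|_1^2$ cancel.
With $\nu_n=1-\mu_Q\tau_n\le1$ and $\alpha_n=e_n+\eps_n+\ell R\tau_n^2$, the number
$y=\nu_n\|W\|$ satisfies $y^2\le\alpha_ny+\beta_n/2$. Hence $y^2\le\alpha_n^2+\beta_n$, and
\[
 \nu_ne_{n+1}\le(\alpha_n^2+\beta_n)^{1/2}+\theta_n.
\]
Put $x_n=(e_n^2+\sum_{j\ge n}\beta_j)^{1/2}$. Two uses of the triangle inequality in $\R^2$
give
\[
 \nu_nx_{n+1}\le\Bigl(\alpha_n^2+\sum_{j\ge n}\beta_j\Bigr)^{1/2}+\theta_n
 \le x_n+\ell R\tau_n^2+\eps_n+\theta_n.
\]
By \eqref{eq:reg}, $x_0\le e_0+R\tau/2$. Since $e_n\le x_n$, \eqref{eq:gronwall} completes
the proof.
\end{proof}

\begin{remark}[The growth constant of Hu and Yu]
For $f\in C^2$, the interval in \cite[Theorem~6.2]{HY} is defined with
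$c_Q=2(\ell+3M_Q\ell_2)$, where $\ell_2=\max_{|y|\le M_Q}|f''(y)|$. Our proof does not need
this value. We recall their verification of it only to show that Theorem~\ref{thm:par}
covers their exact interval. For a column $z$ of $Z\in\ball$, put $a_i=z_{i+1}-z_i$ and
$b_i=a_i-a_{i-1}$. Summation by parts gives
\[
 \sum a_i^4=-\sum z_ib_i(a_i^2+a_ia_{i-1}+a_{i-1}^2)
 \le3M_Q\Bigl(\sum b_i^2\Bigr)^{1/2}\Bigl(\sum a_i^4\Bigr)^{1/2}.
\]
The $i$th second difference of $f(z)$ has modulus at most
$\ell|b_i|+\frac12\ell_2(a_i^2+a_{i-1}^2)$. Treating rows in the same way, we get
$\|f(Z)\|_\E\le(\ell+3M_Q\ell_2)\|Z\|_\E$. Since
$\ip{Z}{LZ}_\E=|Z|_1^2+|BZ|_1^2+|ZB|_1^2\ge0$, \eqref{eq:growth} follows.
\end{remark}

\section{The Vlasov--Poisson system}\label{sec:vp}
\subsection{Discretization and a scale of norms}
On $\T\times\R$, with $\T=\R/2\pi\mathbb Z$, consider $f_t+vf_x-Ef_v=0$. The field $E$ has
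mean zero and satisfies $E_x=\pm(\rho-\bar\rho)$, where $\rho=\int f\,dv$ and $\bar\rho$ is
its mean. As in \cite{HY}, put $w=\sqrt{1+v^2}$, $g=wf$, $b=v/(1+v^2)$, and
$\DD=\partial_v-b$. The equation becomes
\begin{equation}\label{eq:vp}
 g'=\FF(g)=\LL_gg,\qquad \LL_u=-v\partial_x+E[u]\DD,
\end{equation}
where $E[u]$ is the field of the density $\int u/w\,dv$. All derivatives of $b$ are
bounded, and $|b|\le1/2$. In this section $\|\cdot\|$ is the norm of $L^2(\T\times\R)$.

Let $\phi_n$ be the normalized Hermite functions. On $e^{ikx}\phi_n$, the operators
$A=1-\partial_x^2$ and $\HH=1-\partial_v^2+v^2$ have eigenvalues $1+k^2$ and $2n+2$. Let
$S_{K,N}$ consist of the real functions in the span of the modes with $|k|\le K$ and $n<N$,
and let $\PP$ project orthogonally onto it. We identify these functions with their
coefficient matrices in the real orthonormal Fourier--Hermite basis, and apply
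\eqref{eq:sat} to $F=\PP\FF$. The one-sided energies and the resolution parameter are
\[
 \E_s(u)=\|u\|^2+\|A^su\|^2+\|\HH^su\|^2\quad(s=1,2),\qquad
 \delta_{K,N}=\frac1{1+(K+1)^2}+\frac1{2N+2}.
\]

Set $\|u\|_j=\|(A+\HH)^{j/2}u\|$. We need three facts, with constants independent of
$K,N$.
\begin{enumerate}
\item[(a)] The norms $\|u\|_{2s}$ and $\E_s(u)^{1/2}$ are equivalent, $\PP$ contracts both,
and $\|u-\PP u\|_2\le\delta_{K,N}\|u\|_4$. All of this is read off from the eigenvalues.
Those of $A+\HH$ are at least $1/\delta_{K,N}$ on the discarded modes.
\item[(b)] Each of $\partial_x$, $\partial_v$, $v$ is bounded from $\|\cdot\|_{j+1}$ to
$\|\cdot\|_j$. For $\partial_x$ this is clear. For the others it follows from
$(v+\partial_v)\phi_n=\sqrt{2n}\,\phi_{n-1}$ and
$(v-\partial_v)\phi_n=\sqrt{2n+2}\,\phi_{n+1}$; compare \cite{BT}.
\item[(c)] With $c_E=\pi/\sqrt6$, we have $\|\partial_x^jE[u]\|_\infty\le c_E\|u\|_j$.
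For $j=0$, apply Cauchy--Schwarz in $v$ and then in $k$, using $\int w^{-2}dv=\pi$ and
$\frac1{2\pi}\sum_{k\ne0}k^{-2}=\pi/6$. For $j>0$, use $\partial_x^jE[u]=E[\partial_x^ju]$.
\end{enumerate}

\subsection{Checking the three principles}
These are the calculations of \cite[Section~7.2]{HY} in the present notation. Only the
third is used in the error estimate. Integration by parts and (c) give
\begin{equation}\label{eq:skew}
 \ip{z}{\LL_uz}=-\int E[u]\,b\,z^2\le\tfrac12c_E\|u\|\,\|z\|^2,\qquad z\in S_{K,N}.
\end{equation}
\begin{enumerate}
\item \textbf{Initial energy.}
By (a) and Lemma~\ref{lem:svd}, $\E_s(\Tr\PP g(0))\le\E_s(g(0))$.

\item \textbf{Energy growth.}
Let $u\in S_{K,N}$ with $\E_s(u)\le Q^2$, write $E=E[u]$, and let
$\Gamma\in\{I,A^s,\HH^s\}$. Since $\Gamma$ commutes with $\PP$,
\[
 \ip{\Gamma u}{\Gamma F(u)}
 =\ip{\Gamma u}{\LL_u\Gamma u}+\ip{\Gamma u}{[\Gamma,\LL_u]u}.
\]
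The operator $\Gamma$ is a linear combination of products of at most $2s$ factors
$\partial_x,\partial_v,v$. The commutators
\[
 [\partial_x,\LL_u]=E_x\DD,\qquad[\partial_v,\LL_u]=-\partial_x-Eb',\qquad[v,\LL_u]=-E
\]
contain at most one such factor per term. By Leibniz' rule, $[\Gamma,\LL_u]$ is therefore
a sum of products of at most $2s$ factors. Each coefficient is a constant, or a fixed
bounded function of $v$ times $\partial_x^jE$ with $j\le2s$. So (a)--(c) give
$\|[\Gamma,\LL_u]u\|\le C(1+Q)\E_s(u)^{1/2}$. With \eqref{eq:skew}, this proves
\eqref{eq:growth} with $c_Q=C_s(1+Q)$.

\item \textbf{One-sided stability.}
For $z=u-\tilde u$, linearity of the field gives
\begin{equation}\label{eq:diff}
 \FF(u)-\FF(\tilde u)=\LL_uz+E[z]\DD\tilde u.
\end{equation}
Let $u,\tilde u\in S_{K,N}$ with $\|u\|\le Q$ and $\E_s(\tilde u)\le Q^2$. Then
$\|\DD\tilde u\|\le\|\HH^{1/2}\tilde u\|+\frac12\|\tilde u\|\le\frac32Q$. Pairing
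\eqref{eq:diff} with $z$ and using \eqref{eq:skew} and (c), we obtain \eqref{eq:onesided}
for this pair, with $\mu_Q=2c_EQ$.
\end{enumerate}
If $\E_s(g(0))<Q^2$ and $Y^0=\Tr\PP g(0)$, Theorem~\ref{thm:stage} thus supplies stages
under the residual and step conditions of \eqref{eq:interval}.

\subsection{First-order error from a single defect estimate}
The next theorem contains \cite[Theorem~7.5]{HY}, where the stages are assumed to satisfy
the stronger bound $\E_2(\widehat Y^{n+1})\le Q^2$.

\begin{theorem}[Vlasov--Poisson error]\label{thm:vp}
Let $g=wf\in C^1([0,T];L^2)$ solve \eqref{eq:vp} with $\E_2(g(t))\le Q^2$ on $[0,T]$.
Suppose that the stages satisfy $\|\widehat Y^{n+1}\|\le Q$ and that
$2c_EQ\tau\le\zeta<1$. Then $f^n_{\rm SAT}=Y^n/w$ satisfies, for every $n$,
\[
 \|f^n_{\rm SAT}-f(t_n)\|\le\|Y^n-g(t_n)\|
 \le C_{Q,T,\zeta}\Bigl[\|Y^0-\PP g(0)\|+\tau+\delta_{K,N}+\sum_j(\eps_j+\theta_j)\Bigr].
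\]
The constant depends only on $Q$, $T$, and $\zeta$.
\end{theorem}
\begin{proof}
The first inequality holds because $w\ge1$. By Leibniz' rule and (b), a multiplier
$a(x,v)$ satisfies $\|au\|_2\le C\|a\|_{W^{2,\infty}}\|u\|_2$. So (a)--(c) give
\[
 \|g'\|_2=\|\FF(g)\|_2\le C\bigl(\|g\|_4+\|g\|_2\|g\|_3\bigr)\le C_Q.
\]
Integrating each finite spectral projection of $g'$ and passing to the limit, we find
$\|g(t)-g(t')\|_2\le C_Q|t-t'|$. Take $X^n=\PP g(t_n)$. By (a), $\E_2(X^n)\le Q^2$ and
\[
 \|g(t)-X^{n+1}\|_2\le C_Q(\tau_n+\delta_{K,N}),\qquad t_n\le t\le t_{n+1}.
\]
By \eqref{eq:diff}, (b), and (c), $\|\FF(g(t))-\FF(X^{n+1})\|\le C_Q\|g(t)-X^{n+1}\|_2$.
Consequently
\[
 \|d_{n+1}\|=\Bigl\|\PP\int_{t_n}^{t_{n+1}}\bigl[\FF(g(t))-\FF(X^{n+1})\bigr]\,dt\Bigr\|
 \le C_Q\tau_n(\tau_n+\delta_{K,N}).
\]
Item~3 above shows that Theorem~\ref{thm:error} applies to the pairs
$(\widehat Y^{n+1},X^{n+1})$. Adding $\|g(t_n)-X^n\|\le C_Q\delta_{K,N}$ to its conclusion
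finishes the proof.
\end{proof}

\section{Conclusions}\label{sec:end}
Under the three principles and the step-size and residual conditions of Hu and Yu, the
existence, uniqueness, and energy bound of the implicit stage all follow from
\eqref{eq:A} and \eqref{eq:B}. Only compactness of the ball is needed beyond these two
inequalities. For the parabolic problem, dissipation replaces the estimate of the second
time derivative and gives first order under the weaker assumptions \eqref{eq:data}. For
Vlasov--Poisson, the error estimate needs the higher energy bound only for the exact
solution, provided that the stages are bounded in the weighted $L^2$ norm.

\end{document}
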